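# The Attention Mask Is Worth Logarithmically Many Examples: Optimal In-Context Rates for Two-Layer Transformers with Unstructured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In an unstructured prompt, the input and the label of each example occupy different tokens, and a transformer has to pair them in order to learn in context. For linear regression with $D$ examples in dimension $d$, Xing et al. [1] showed that a masked softmax layer followed by a linear attention layer reaches squared error of order $d/\log D$ without positional encoding (PE), and $d/D$ with it. We show that the first rate is optimal and that the second is not. (1) Without PE, at any fixed positive noise level, the best risk is $\Theta(d/(d+\log D))$. The lower bound allows any weights, width and number of heads, and any feed-forward network between the layers. For noiseless labels it holds when the first-layer scores ignore the labels, as in all two-layer constructions of [1], and it holds for all weights under the worst-case relative risk. (2) With PE and one head per layer, the noiseless risk improves to $O((d/D)^2)$. PE therefore reduces the number of examples needed from exponential to linear in $d$.

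## 1 Introduction

Transformers can solve a new task from examples placed in the prompt, an ability known as in-context learning (ICL). Most of its theory concerns linear regression with each pair $(x_i,y_i)$ stored in one token [2, 3]. Text prompts and the experiments of [4] are closer to the unstructured format

$$
E=\begin{bmatrix}x_1&0&x_2&0&\cdots&x_D&0&x_q\\0&y_1&0&y_2&\cdots&0&y_D&0\end{bmatrix}.
$$

Xing et al. [1] found that two layers can learn from $E$ with the causal attention mask as their only source of order. Their Theorem 2 constructs a network with prediction error $O_p(\sqrt{d/\log D})$. Their Theorems 5 and 6 use PE, with embedding dimension larger than $D$, to obtain mean squared error $O(d/D)$. Two questions remain.

**How much can the mask do alone?** The logarithmic rate comes from one choice of weights, in which the first layer takes running averages. Other scores, more heads or a feed-forward network might do much better. Without a lower bound, one cannot conclude that PE improves the rate.

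**How much can PE do?** The rate $d/D$ is that of one gradient step on paired data. It is the natural rate if pairing uses up the whole first layer.

Our contributions are as follows.

- Without PE, we prove matching upper and lower bounds of order $d/(d+\log D)$ for every $D$. A prompt of $D$ unstructured examples is thus worth $\Theta(\log D)$ paired ones. The lower bound covers all weights under label noise, and has two noiseless versions. (Section 4)
- With PE, one first-layer head can pair the tokens and precondition the query at the same time. In the architecture and noiseless model of [1], this gives risk $O((d/D)^2)$ at width $D+2d+5$, and $O((d/D)^{3/2})$ at width $2d+5$. (Section 5)

## 2 Related Works

**Theoretical studies.** On paired tokens, one linear attention layer performs a gradient step [2, 3, 5]. The use of PE to copy $x_i$ into the token of $y_i$ appears in [5, 6] as well as [1]. The idea of preconditioning with an earlier layer is due to von Oswald et al. [5]. Dong et al. [7] describe critical points of bidirectional linear transformers with one-hot PE that combine pairing and preconditioning. Section 5 builds on these ideas. What it adds is their realization by a single causal softmax head, and the resulting rates.

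**Transformer architecture.** Causal models can recover positions without PE [8, 9, 10], and [11] studies the role of this effect in ICL. Communication arguments give lower bounds for one-layer [12] and multi-layer [13] transformers of limited size and precision. Our bounds are statistical and limit neither. We know of no earlier lower bound on the regression risk of two masked layers without PE.

**Unpaired data.** A single layer without PE sees the inputs and the labels as two unordered sets. This is the broken sample problem [14, 15], or shuffled regression [16, 17]. DeGroot and Goel [14] showed that, at zero correlation, a broken Gaussian sample carries the information of one pair. Our problem involves $2D+1$ nested broken samples. Together they determine the pairing, so a lower bound must use the way the second layer combines them. Our tools are the Hoeffding decomposition [18] and the integration by parts behind the van Trees inequality [19].

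## 3 Notations and Architecture

**Data.** Let $x_1,\dots,x_D,x_q\sim N(0,I_d)$, $\theta\sim N(0,I_d/d)$ and $\epsilon_1,\dots,\epsilon_D\sim N(0,1)$ be independent. The labels are $y_i=\theta^\top x_i+\sigma\epsilon_i$, and the target is $y_q=\theta^\top x_q$. The model of [1] is $\sigma=0$. The risk of a predictor is

$$R=\mathbb E(\hat y_q-y_q)^2,$$

so predicting zero has risk one. For $\sigma=0$ we also consider the worst-case relative risk

$$R^{\rm rel}=\sup_{\theta\ne0}\frac{\mathbb E[(\hat y_q-y_q)^2\mid\theta]}{|\theta|^2}.$$

We write $H_D=\sum_{i\le D}1/i$ and $d_\sigma=(1+\sigma^2)d+1$. The letter $C$ denotes absolute constants.

**Transformer architecture.** Let $z_1,\dots,z_n$ be the columns of $E$, where $n=2D+1$. Following [1], set $e_t=W_{in}z_t+P_t\in\mathbb R^p$, where $P_t$ is the PE and $p$ is the width. The network computes

$$
\begin{aligned}
O_t&=e_t+W_{V,1}\sum_{s\le t}\alpha_{st}e_s,\qquad
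\alpha_{st}=\frac{\exp(e_s^\top W_{KQ,1}e_t)}{\sum_{s'\le t}\exp(e_{s'}^\top W_{KQ,1}e_t)},\\
\hat y_q&=W_{out}\Big(O_n+W_{V,2}\sum_{t\le n}O_t\,O_t^\top W_{KQ,2}O_n\Big).
\end{aligned}\tag{1}
$$

In the multi-head version, each attention term is replaced by a finite sum of such terms. The weights may depend on $d$, $D$ and $\sigma$.

**Prefix-additive predictors.** The *view* $\mathcal V_t$ consists of the token at position $t$, the multiset of inputs at positions up to $t$, and the multiset of labels at positions up to $t$. A predictor is *prefix-additive* if

$$\hat y_q=\sum_{t\le n}F_t(\mathcal V_t,\mathcal V_n)\tag{2}$$

for some measurable real functions $F_t$. It is *smooth* if, for fixed inputs, each summand is differentiable in $(y_1,\dots,y_D)$ at zero.

Without PE, $O_t$ is a function of $\mathcal V_t$. Hence (1) is smooth and prefix-additive for any weights, width and number of heads. It stays prefix-additive if we add token-type embeddings or a beginning-of-sequence token, or insert arbitrary token-wise maps before either attention layer. Since $F_t$ may depend on $t$, even PE supplied after the first attention layer is allowed.

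## 4 Two-Layer Transformer with Attention Mask Only

### 4.1 What the Mask Achieves

We begin with a finite-sample form of [1, Theorem 2] that allows noise. It uses the same running-average idea.

**Theorem 1 (Upper bound without PE).** *For all $d,D\ge1$ and $\sigma\ge0$, some network (1) with no PE, $p=2d+1$ and $W_{KQ,1}=0$ has*

$$R\le\frac{d_\sigma}{d_\sigma+H_D}.$$

*If $\sigma=0$, this network has $R^{\rm rel}=R$.*

The proof is in Appendix A.

### 4.2 Why Other Weights Cannot Do Better

The token of $y_i$ sees $x_i$ only as one of $i$ unordered inputs. This suggests that it is worth $1/i$ of an example, and that the prompt is worth $H_D$ examples. A proof must also exclude cancellations between tokens, because the difference of two consecutive prefix sums reveals $x_i$. The next theorem does so for the whole class (2).

**Theorem 2 (The logarithmic rate is optimal).** *Let $d\ge2$, $D\ge1$ and $\sigma>0$. Every prefix-additive predictor satisfies*

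$$R\ge\frac{d}{d+C(\sigma^{-2}+\sigma^{-4})H_D}.$$

*The same bound, multiplied by $e^{-4B}$, holds when the second layer is one softmax head with scores in $[-B,B]$. That is, it holds for $\hat y_q=\sum_te^{\ell_t}v_t/\sum_te^{\ell_t}$, where $\ell_t$ and $v_t$ are functions of $(\mathcal V_t,\mathcal V_n)$ and $|\ell_t|\le B$.*

By Theorems 1 and 2, for fixed $\sigma>0$ the optimal risk $R^*$ of (1) without PE satisfies

$$\frac1{R^*}-1=\Theta\Big(\frac{H_D}{d}\Big).$$

In particular, if $d\to\infty$ and $D=e^{o(d)}$, then $R^*\to1$, the risk of predicting zero. For $\sigma\ge1$ the two bounds also match in their dependence on $\sigma$.

The proof is in Appendix B. Every function (2) is annihilated by a double difference that swaps two earlier inputs and two later labels. We use this identity to replace the likelihood score, whose variance is of order $D$, by a statistic of variance $O(H_D)$ that has the same covariance with the predictor.

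### 4.3 Noiseless Labels

Without noise, the class (2) is too large for a lower bound on $R$. When $D\ge2d$, the unordered inputs and labels in $\mathcal V_n$ determine $\theta$ almost surely [20]. We therefore use more of the structure of attention.

Call a network *label-blind* if $W_{in}^\top W_{KQ,1}W_{in}$ has zero last row and column in every first-layer head. The scores between inputs, all value matrices and the whole second layer remain arbitrary. The first layers in Theorem 2, Assumption 1 and Theorem 5 of [1] are all of this form.

**Theorem 3 (Optimality without noise).** *Let $\sigma=0$, $d\ge3$ and $D\ge1$, and put*

$$\underline R=\frac{(d-1)(d-2)}{d\,(d+1+6H_D)}.$$

*(a) Every label-blind network (1) without PE, with any width and number of heads, has $R\ge\frac23\underline R$.*

*(b) Every smooth prefix-additive predictor has $R^{\rm rel}\ge\underline R$. This includes (1) without PE, with any weights, width and number of heads.*

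Both bounds are within a factor $54$ of Theorem 1. The proof is in Appendix C. It shows that the gradient of the prediction at $\theta=0$ is a constrained combination of prefix sums, and constructs a test vector orthogonal to all such combinations.

## 5 Positional Encoding

### 5.1 Intuition: One Head Can Do Two Jobs

Pairing only prescribes where the label tokens attend, so the query token is free to do something else. Let $\hat\Sigma=D^{-1}\sum_ix_ix_i^\top$ and $\bar x=D^{-1}\sum_ix_i$. If the query attends to the inputs with scores $\lambda x_i^\top x_q$, it receives approximately $\bar x+\lambda\hat\Sigma x_q$. The second layer can then use $(2I-\hat\Sigma)x_q$ in place of $x_q$. Without noise, this changes the error operator from $I-\hat\Sigma$ to $(I-\hat\Sigma)^2$. It remains to control $\bar x$ and the curvature of the softmax.

### 5.2 Benefit of Positional Encoding

**Theorem 4 (Faster rates with PE).** *Let $D\ge d\ge1$. There are label-blind networks (1), with PE and one head per layer, such that:*

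*(a) for $\sigma\ge0$ and $p=2d+5$, $\;R\le d_\sigma/D$;*

*(b) for $\sigma=0$ and $p=2d+5$, $\;R\le C(d/D)^{3/2}$;*

*(c) for $\sigma=0$ and $p=D+2d+5$, $\;R\le C(d/D)^2$.*

The proof is in Appendix D. Part (a) is the familiar construction of copying followed by one gradient step, and is included for comparison. Part (b) improves both the rate of [1, Theorem 6] and the dependence of its width on $D$. Part (c) squares that rate.

**Corollary 5 (Exponential separation).** *Fix $\sigma>0$, and let $d\ge2$ and $0<\varepsilon\le1/2$. To reach risk $\varepsilon$, networks (1) need $e^{c_\sigma d/\varepsilon-1}$ examples without PE, for some $c_\sigma>0$. With PE, $O(d_\sigma/\varepsilon)$ examples suffice. For $\sigma=0$, $d\ge3$ and $0<\varepsilon\le1/18$, label-blind networks need $e^{d/(108\varepsilon)-1}$ examples without PE, and $O(d/\sqrt\varepsilon)$ suffice with it.*

This follows from Theorems 2–4, using $H_D\le1+\log D$ and $(d-1)(d-2)/d\ge(d+1)/6$ for $d\ge3$.

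## 6 Conclusions

For the two-layer architecture of [1], the mask alone gives an effective sample size of order $\log D$. PE gives an exponential improvement, and on noiseless data it yields a faster rate than one gradient step.

Several cases remain open. For $\sigma=0$ and label-dependent scores, we bound $R^{\rm rel}$, through small values of $\theta$, but not the average risk $R$. Our lower bounds do not cover a nonlinear map after the second layer, several softmax heads in that layer, or unbounded softmax scores there. We do not know whether the exponents in Theorem 4 are optimal. Finally, the upper bounds are existence results, and we do not show that training finds these weights.

# Appendix

The appendix has four parts.

- Section A: the construction without PE.
- Section B: the lower bound with noise.
- Section C: the lower bounds without noise.
- Section D: the constructions with PE.

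## A Upper Bound without PE

**Proof of Theorem 1.** Add $d$ empty coordinates, and let uniform attention write the input block into them. At position $2i$ they hold $(2i)^{-1}\sum_{j\le i}x_j$. In the second layer, use this block as the key, the input block as the query, and the label coordinate as the value and the output. For any $\gamma$, scaling gives $\hat y_q=\gamma x_q^\top T$ with $T=\sum_i i^{-1}y_i\sum_{j\le i}x_j$. We have

$$T-H_D\theta=\sum_i\frac{y_ix_i-\theta}{i}+\sum_{j<i}\frac{y_ix_j}{i}.$$

Given $\theta$, the summands are centered and pairwise orthogonal, with

$$\mathbb E|y_ix_i-\theta|^2=(d+1)|\theta|^2+d\sigma^2,\qquad \mathbb E|y_ix_j|^2=d|\theta|^2+d\sigma^2.$$

The risk given $\theta$ is therefore at most

$$(1-\gamma H_D)^2|\theta|^2+\gamma^2H_D\big((d+1)|\theta|^2+d\sigma^2\big).$$

Average over $\theta$ and take $\gamma=1/(d_\sigma+H_D)$. When $\sigma=0$, the exact risk given $\theta$ is a constant multiple of $|\theta|^2$, so $R^{\rm rel}=R$. ∎

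## B Lower Bound without PE: Noisy Labels

### B.1 The exchange identity

Fix $x_q$, and write $\zeta_i=(x_i,y_i)$. For $j<i<k$, let $\pi$ swap $x_j$ with $x_i$, and let $\tau$ swap $y_i$ with $y_k$. These maps commute and preserve $\mathcal V_n$. The view $\mathcal V_t$ is preserved by $\tau$ when $t<2i$, and by $\pi$ when $t\ge2i$. Hence every function $T$ of the form (2) satisfies

$$T-T\circ\pi-T\circ\tau+T\circ\pi\tau=0\qquad\text{for all }j<i<k.\tag{3}$$

**Lemma 6.** *Fix $\theta$ with $|\theta|=r>0$, a noise level $\sigma>0$ and a unit vector $u\perp\theta$. Put $\xi_i=u^\top x_i$. If $T(\zeta_1,\dots,\zeta_D)$ is square integrable and satisfies (3), then*

$$\Big(\mathbb E\Big[T\sum_i\xi_i\epsilon_i\Big]\Big)^2\le640\Big(1+\frac{r^2}{\sigma^2}\Big)H_D\operatorname{Var}T.$$

**Proof.** For $D\le2$ this follows from Cauchy–Schwarz, so let $D\ge3$. Let $\mu$ be the law of one pair. Put

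$$a_l=\frac{\theta^\top x_l}{r},\quad b_l=\frac{y_l}{\sqrt{r^2+\sigma^2}},\quad \rho=\frac r{\sqrt{r^2+\sigma^2}},\quad \Lambda=\frac{1+\rho}{1-\rho}\le4\Big(1+\frac{r^2}{\sigma^2}\Big).$$

Under $\mu$, the variables $a_l,b_l$ are standard normal with correlation $\rho$, and $\epsilon_l=(b_l-\rho a_l)/\sqrt{1-\rho^2}$.

*Step 1: a law invariant under both swaps.* Define a law $\nu$ for three pairs as follows. The six variables $a_1,b_1,a_2,b_2,a_3,b_3$ are jointly Gaussian, each standard, with all pairwise correlations $\rho$. The components of $x_1,x_2,x_3$ orthogonal to $\theta$ are standard Gaussian, independent of each other and of these six variables.

Each pair has marginal $\mu$. The law $\nu$ is invariant under $\pi:x_1\leftrightarrow x_2$ and $\tau:y_2\leftrightarrow y_3$. The function

$$w=\sqrt\Lambda\,(\xi_2-\xi_1)(b_2-b_3)$$

changes sign under each swap. Since $\mathbb E_\nu[b_3\mid\zeta_2]=\rho(a_2+b_2)/(1+\rho)$,

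$$\mathbb E_\nu[w\mid\zeta_2]=\xi_2\epsilon_2.\tag{4}$$

*Step 2: moments of the density.* For $A\subseteq\{1,2,3\}$, let $L_A$ be the density of the $A$-marginal of $\nu$ with respect to $\mu^{\otimes A}$, and write $L=L_{\{1,2,3\}}$. We claim that, with $K=8\Lambda$,

$$\mathbb E_\nu[w^2L^{1/2}]\le K,\qquad \mathbb E_\nu[w^2L_A]\le K\quad\text{for }|A|=2.\tag{5}$$

Let $s_l=(a_l+b_l)/\sqrt{2(1+\rho)}$ and $s_l'=(a_l-b_l)/\sqrt{2(1-\rho)}$. Under both $\nu$ and $\mu^{\otimes3}$, the $s'_l$ are independent standard normals, independent of $s=(s_1,s_2,s_3)$. The $s_l$ are standard normal. They are independent under $\mu^{\otimes3}$, and have pairwise correlation $\kappa=2\rho/(1+\rho)=1-1/\Lambda$ under $\nu$. Thus $L_A$ depends only on $(s_l)_{l\in A}$, and

$$\mathbb E_\nu[w^2\mid s]=(1+\rho)\big(\Lambda(s_2-s_3)^2+2\big).$$

It suffices to show that each of the measures $L^{1/2}\nu$ and $L_A\nu$ has mass at most $\Lambda$ and, once normalized, gives $(s_2-s_3)^2$ mean at most $2(1-\kappa)$.

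Let $\varphi_\lambda$ be the $N(0,\lambda)$ density. For $m>1$ with $m-(m-1)\lambda>0$,

$$\varphi_\lambda^m\varphi_1^{1-m}=\lambda^{(1-m)/2}\big(m-(m-1)\lambda\big)^{-1/2}\varphi_{\lambda'},\qquad \lambda'=\frac{\lambda}{m-(m-1)\lambda}.$$

Note that $\lambda'\le\lambda$ if $\lambda\le1$. We apply this formula along the eigenvectors of the covariance matrix.

For $L^{1/2}\nu$ we have $m=3/2$ and eigenvalues $1+2\kappa,\,1-\kappa,\,1-\kappa$. The mass is

$$(1+2\kappa)^{-1/4}(1+\kappa/2)^{-1}(1-\kappa)^{-1}\le\Lambda.$$

The contrast $s_2-s_3$ lies in the eigenspace of $1-\kappa$, so its variance is at most $2(1-\kappa)$.

For $L_A\nu$ we have $m=2$ and eigenvalues $1\pm\kappa$. The mass is $1/(1-\kappa^2)\le\Lambda$, and the new variances are $(1\pm\kappa)/(1\mp\kappa)$. This settles $A=\{2,3\}$. For $A=\{1,2\}$, Gaussian regression under $\nu$ gives

$$s_2-s_3=\frac{s_2-s_1}{2}+\frac{1-\kappa}{2(1+\kappa)}(s_1+s_2)+g.$$

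Here $g$ is centered, is independent of $(s_1,s_2)$, and has variance $(1-\kappa)(1+2\kappa)/(1+\kappa)$. Reweighting by $L_A$ does not affect $g$. After reweighting, the first two terms are independent, each with variance $(1-\kappa)/(2(1+\kappa))$. The three variances add up to $2(1-\kappa)$. The case $A=\{1,3\}$ is symmetric. This proves (5).

*Step 3: a kernel orthogonal to $T$.* The function $wL$ need not be square integrable, so we truncate it symmetrically. Let $G$ be the event that $L$, $L\circ\pi$, $L\circ\tau$ and $L\circ\pi\tau$ are all at most $D^2$. Set $\psi=wL\mathbf 1_G$, and take norms in $L^2(\mu^{\otimes3})$. By (5) and the invariance of $\nu$ and $w^2$,

$$\|\psi\|^2=\mathbb E_\nu[w^2L\mathbf 1_G]\le DK,\qquad
\mathbb E_\nu[w^2\mathbf 1_{G^c}]\le4\,\mathbb E_\nu[w^2\mathbf 1_{L>D^2}]\le\frac{4K}D.\tag{6}$$

For $j<i<k$, the expectation $\mathbb E[T\psi(\zeta_j,\zeta_i,\zeta_k)]$ equals the mean of $Tw\mathbf 1_G$ when these three pairs have law $\nu$ and the others are independent with law $\mu$. That law and $G$ are invariant under both swaps, and $w$ is odd under each. We may therefore replace $T$ by one quarter of the left side of (3). Hence

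$$\mathbb E[T\psi(\zeta_j,\zeta_i,\zeta_k)]=0.\tag{7}$$

Let $\psi=\sum_A\psi_A$ be the orthogonal Hoeffding decomposition. Thus $\psi_A$ depends on $\zeta_A=(\zeta_l)_{l\in A}$ and has mean zero in each of these variables. We have

$$\mathbb E_{\mu^{\otimes3}}[\psi\mid\zeta_A]=L_A\,\mathbb E_\nu[w\mathbf 1_G\mid\zeta_A].$$

The swap $\tau$ fixes $\zeta_1$, the swap $\pi$ fixes $\zeta_3$, and each changes the sign of $w\mathbf 1_G$. So $\psi_\emptyset=\psi_1=\psi_3=0$. Jensen's inequality and (4)–(6) give

$$\|\psi_2-\xi_2\epsilon_2\|^2\le\frac{4K}D,\qquad \|\psi_A\|^2\le K\ \text{ for }|A|=2,\qquad \|\psi_{123}\|^2\le DK.$$

*Step 4: reducing the score.* For $1<i<D$ let $c_i=1/((i-1)(D-i))$, so that $\sum_ic_i\le2H_D/(D-1)$. Define

$$\Psi=\sum_i\xi_i\epsilon_i-\sum_{j<i<k}c_i\,\psi(\zeta_j,\zeta_i,\zeta_k).$$

Then $\mathbb E\Psi=0$, and (7) gives $\mathbb E[T\Psi]=\mathbb E[T\sum_i\xi_i\epsilon_i]$. We bound $\mathbb E\Psi^2$ by adding the squared norms of the Hoeffding components of $\Psi$.

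- *Order one.* The component at $i$ is $\xi_i\epsilon_i$ for $i\in\{1,D\}$, and $\xi_i\epsilon_i-\psi_2(\zeta_i)$ otherwise. The total is at most $2+4K$.
- *Order two.* The component at $j<k$ is $-(\alpha_{jk}\psi_{12}+\beta_{jk}\psi_{23}+\gamma_{jk}\psi_{13})(\zeta_j,\zeta_k)$, where
$$0\le\alpha_{jk}\le\frac1{k-1},\qquad 0\le\beta_{jk}\le\frac1{D-j},\qquad \gamma_{jk}=\sum_{j<i<k}c_i.$$
Both $\sum\alpha_{jk}^2$ and $\sum\beta_{jk}^2$ are at most $H_D$. Since $\sum\gamma_{jk}=D-2$ and $\gamma_{jk}\le2H_D/(D-1)$, we have $\sum\gamma_{jk}^2\le2H_D$. The total is at most $3K\cdot4H_D$.
- *Order three.* The total is $\|\psi_{123}\|^2\sum_ic_i\le3KH_D$.

Thus $\mathbb E\Psi^2\le20KH_D=160\Lambda H_D$, and Cauchy–Schwarz completes the proof. ∎

### B.2 Theorem 2

**Proof.** Assume $R<\infty$. In the prefix-additive case put $Z=1$ and $B=0$. In the softmax case put $Z=n^{-1}\sum_te^{\ell_t}$. In both cases $e^{-B}\le Z\le e^B$, and both $Z$ and $Z\hat y_q$ have the form (2). So for fixed $(\theta,x_q)$, the function $f=Z(y_q-\hat y_q)$ satisfies (3).

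Condition on $r=|\theta|$, so that $\theta$ is uniform on a sphere. Let $x_\perp$ be the projection of $x_q$ onto $\theta^\perp$. As a vector field in $\theta$, it is tangent to the sphere and has divergence $-(d-1)y_q/r^2$ there. For a fixed prompt, the likelihood $\mathcal L(\theta)$ satisfies $\nabla\log\mathcal L=\sigma^{-1}\sum_i\epsilon_ix_i$, and $\nabla f=Zx_q$. The divergence of $f\mathcal Lx_\perp$ integrates to zero over the sphere. Integrating this identity over prompts gives

$$
\mathbb E\Big[f\Big(\frac{d-1}{r^2}y_q-\frac1\sigma\sum_i\epsilon_ix_i^\top x_\perp\Big)\Bigm| r\Big]
=\mathbb E\big[Z|x_\perp|^2\mid r\big]\ge e^{-B}(d-1).\tag{8}
$$

Fubini's theorem applies for almost every $r$, since both factors on the left are square integrable.

Put $J=640\sigma^{-2}(1+r^2/\sigma^2)H_D$. Let $\bar f$ and $v$ be the mean and variance of $f$ given $(\theta,x_q)$. Apply Lemma 6 with $u=x_\perp/|x_\perp|$, and then Cauchy–Schwarz. The left side of (8) is at most

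$$
\mathbb E\Big[\frac{d-1}{r^2}|y_q||\bar f|+|x_\perp|\sqrt{Jv}\Bigm|r\Big]
\le\mathbb E[f^2\mid r]^{1/2}\Big(\frac{(d-1)^2}{r^2}+(d-1)J\Big)^{1/2}.
$$

Since $f^2\le e^{2B}(\hat y_q-y_q)^2$, it follows that

$$\mathbb E[(\hat y_q-y_q)^2\mid r]\ge\frac{e^{-4B}r^2}{1+r^2J/(d-1)}.$$

Now average over $r$. Cauchy–Schwarz and $\mathbb Er^2=1$ give

$$R\ge\frac{e^{-4B}}{1+\mathbb E[r^4J]/(d-1)}.$$

For $d\ge2$ we have $\mathbb Er^4\le2$, $\mathbb Er^6\le6$ and $d-1\ge d/2$, which yields the claim. ∎

## C Lower Bound without PE: Noiseless Labels

Here $\sigma=0$, so for fixed inputs the prediction is a function $\hat y_q(\theta)$. Let $S=\sum_{i\le D}x_i$, and let $\Pi$ be the orthogonal projection onto $S^\perp$. Put

$$q=\Pi x_q,\qquad V=\Pi\,\nabla_\theta\hat y_q(0).$$

### C.1 The gradient at zero

**Lemma 7.** *For $d\ge3$, every smooth prefix-additive predictor has $\mathbb E|V-q|^2\ge d\,\underline R$.*

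**Proof.** We may assume $\mathbb E|V|^2<\infty$. Let $A_i=\{x_1,\dots,x_i\}$, regarded as an unordered set. Let $U_i=\Pi\sum_{j\le i}x_j$, so that $U_D=0$.

*Step 1: the form of $V$.* Let $f_i=\partial\hat y_q/\partial y_i$, evaluated at zero labels. Summation by parts gives

$$V=\sum_if_i\,\Pi x_i=\sum_{i=1}^{D-1}\delta_iU_i,\qquad \delta_i=f_i-f_{i+1}.$$

Unless $t\in\{2i,2i+1,2i+2\}$, the $t$-th summand of (2) is symmetric in $y_i$ and $y_{i+1}$, so it contributes nothing to $\delta_i$. The three remaining summands depend on the inputs only through $(A_i,A_{i+1},A_D,x_q)$. Hence $\delta_i$ is a function of these variables. If $D=1$, then $V=0$ and the lemma follows from $\mathbb E|q|^2=d-1$. Assume now that $D\ge2$.

*Step 2: a test vector.* Define the bilinear map $\Gamma(a,b)=(a^\top b)q-(b^\top q)a$. It satisfies $\Gamma(a,b)\perp b$. Set

$$h_i=\frac{D\,\Gamma(U_i,U_i)}{i(D-i)}\quad(1\le i\le D-1),\qquad
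g_i=\frac{D\,\Gamma(U_{i+1},U_i)}{i(D-i-1)}\quad(1\le i\le D-2).$$

Let $g_{D-1}=h_{D-1}$, and define

$$\Phi=h_1+\sum_{l=1}^{D-1}(g_l-h_l).$$

Condition on $(A_D,x_q)$ for the rest of this step. The inputs are then in uniformly random order. So $(A_i)$ is a Markov chain, and

$$\mathbb E[U_{i+1}\mid A_i]=\frac{D-i-1}{D-i}U_i,\qquad \mathbb E[U_i\mid A_{i+1}]=\frac i{i+1}U_{i+1}.$$

It follows that $\mathbb E[g_i\mid A_i]=h_i$ for all $i\le D-1$, and $\mathbb E[g_i\mid A_{i+1}]=h_{i+1}$ for $i\le D-2$. For each $i\le D-1$ we can regroup

$$\Phi=\sum_{l<i}(g_l-h_{l+1})+g_i+\sum_{l>i}(g_l-h_l).$$

By the Markov property, $\mathbb E[\Phi\mid A_i,A_{i+1}]=g_i$, which is orthogonal to $U_i$. Step 1 now gives $\mathbb E[V^\top\Phi\mid A_D,x_q]=0$. These conditional expectations are finite averages, so the individual $\delta_i$ need not be integrable.

*Step 3: moments of the test vector.* Condition instead on $(S,x_q)$. Then $(U_i)$ is a Gaussian bridge in $S^\perp$, and $U_i$ has covariance $\frac{i(D-i)}D\Pi$. The innovation

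$$\eta_i=U_{i+1}-\frac{D-i-1}{D-i}U_i$$

is independent of $U_1,\dots,U_i$ and has covariance $\frac{D-i-1}{D-i}\Pi$. For independent standard Gaussian vectors $a,b$ in the $(d-1)$-dimensional space $S^\perp$, direct expansion gives

$$\mathbb E\Gamma(a,a)=(d-2)q,\quad \mathbb E|\Gamma(a,a)|^2=(d+1)(d-2)|q|^2,\quad \mathbb E|\Gamma(a,b)|^2=2(d-2)|q|^2.$$

For $i\le D-2$, the terms $g_i-h_i=\frac{D}{i(D-i-1)}\Gamma(\eta_i,U_i)$ are martingale differences. Therefore $\Phi$ has conditional mean $(d-2)q$ and conditional second moment

$$(d-2)|q|^2\Big(d+1+2\sum_{i=1}^{D-2}\frac{D}{i(D-i-1)}\Big)\le(d-2)|q|^2(d+1+6H_D).$$

Remove the conditioning, using $\mathbb E|q|^2=d-1$. This gives

$$\mathbb E[(q-V)^\top\Phi]=(d-1)(d-2),\qquad \mathbb E|\Phi|^2\le(d-1)(d-2)(d+1+6H_D).$$

The lemma follows by Cauchy–Schwarz. ∎

### C.2 Theorem 3

**Proof of (a).** Fix the inputs. The attention weights do not depend on the labels, so every $O_t$ is affine in $\theta$. In each first-layer head, the query gives the same weight to all label tokens. Hence $O_n$ depends on $\theta$ only through $\theta^\top S$. By (1), the error $\Delta(\theta)=\hat y_q-y_q$ is a polynomial of degree at most three, and its restriction to $S^\perp$ has degree at most two. The odd part of this restriction is $\theta^\top(V-q)$.

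Let $g=\sqrt d\,\theta^\top S/|S|$, a standard normal variable independent of $\Pi\theta$. The function $\chi(g)=(3-g^2)/2$ has $\mathbb E\chi^2=3/2$. It also satisfies $\mathbb E[\chi(g)Q(g)]=Q(0)$ for every polynomial $Q$ of degree at most three. By Cauchy–Schwarz,

$$\mathbb E_g\Delta(\theta)^2\ge\tfrac23\Delta(\Pi\theta)^2.$$

Odd and even functions are orthogonal under $\Pi\theta\sim N(0,\Pi/d)$, so $\mathbb E_\theta\Delta(\Pi\theta)^2\ge|V-q|^2/d$. Average over the inputs and apply Lemma 7. ∎

**Proof of (b).** Assume $R^{\rm rel}<\infty$. For every unit vector $u$ and every $\lambda>0$,

$$\mathbb E\big(\hat y_q(\lambda u)-\lambda u^\top x_q\big)^2\le\lambda^2R^{\rm rel}.$$

As $\lambda\to0$, Fatou's lemma gives $\hat y_q(0)=0$ almost surely. Dividing by $\lambda^2$ and applying Fatou's lemma again gives

$$\mathbb E\big(u^\top(\nabla_\theta\hat y_q(0)-x_q)\big)^2\le R^{\rm rel}.$$

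Summing over an orthonormal basis yields $dR^{\rm rel}\ge\mathbb E|V-q|^2$. Apply Lemma 7. ∎

## D Two-Layer Transformer with PE

### D.1 The network

Use $d+1$ coordinates for $z_t$ and $d$ initially empty coordinates. Use four more for the PE $(1,\iota_t,t\iota_t,\iota'_t)$, where $\iota_t$ indicates odd $t<n$ and $\iota_t'$ indicates even $t$. Write $z_t^x$ for the input block of $z_t$. Take the first-layer score

$$e_s^\top W_{KQ,1}e_t=\lambda (z_s^x)^\top z_t^x+\beta\iota_s+\beta s\iota_s\iota'_t,$$

and let $W_{V,1}$ write the input block into the empty block. Call the resulting block $m_t$. As $\beta\to\infty$,

$$m_{2i}\to x_i,\qquad m_n\to m:=\sum_{j\le D}\alpha_jx_j,\qquad \alpha_j=\frac{e^{\lambda x_j^\top x_q}}{\sum_{l\le D}e^{\lambda x_l^\top x_q}}.$$

In the second layer, take the score $m_t^\top(\gamma_1x_q+\gamma_2m_n)+\gamma_3$. Let the value be the label coordinate divided by $D$, and read the output from the label coordinate. Only even positions contribute. With $\hat\theta=D^{-1}\sum_iy_ix_i$ and $\bar y=D^{-1}\sum_iy_i$, the limiting prediction is

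$$\hat\theta^\top(\gamma_1x_q+\gamma_2m)+\gamma_3\bar y.\tag{9}$$

For part (c), add $D$ coordinates that carry the PE of [1], namely the $i$-th basis vector at positions $2i-1$ and $2i$, and zero at the query. Let $W_{V,1}$ act as the identity on them. In the limit, this block of $O_{2i}$ is twice the $i$-th basis vector, and this block of $O_n$ is $(\alpha_1,\dots,\alpha_D)$. Their inner product can be included in the second-layer score. This adds any desired multiple of $\sum_i\alpha_iy_i$ to (9).

The outputs are bounded by a polynomial in $\max_t|z_t|$, uniformly in $\beta$. By dominated convergence, the risks converge to those of the limiting predictors. It therefore suffices to bound the latter, strictly in part (a), and then take $\beta$ large and finite.

### D.2 Theorem 4

**Proof of (a).** Take $\gamma_2=\gamma_3=0$ and $\gamma_1=D/(D+d_\sigma)$. By the moments in Appendix A, the limiting risk is

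$$(1-\gamma_1)^2+\gamma_1^2\frac{d_\sigma}D=\frac{d_\sigma}{D+d_\sigma}<\frac{d_\sigma}D.\qquad∎$$

**Proof of (b) and (c).** Let $\delta=\sqrt{d/D}\le1$ and $v=\lambda x_q$. We use the predictors

$$\hat y^{(b)}=\hat\theta^\top\Big(2x_q-\frac m\lambda\Big)+\frac{\bar y}\lambda,\qquad
\hat y^{(c)}=\hat\theta^\top\Big(x_q-\frac m\lambda\Big)+\frac1\lambda\sum_i\alpha_iy_i.$$

Without noise, $\hat\theta=\hat\Sigma\theta$, $\bar y=\theta^\top\bar x$ and $\sum_i\alpha_iy_i=\theta^\top m$. The two prediction errors are therefore exactly $\theta^\top\Delta_b/\lambda$ and $\theta^\top\Delta_c/\lambda$, where

$$\Delta_c=-(\hat\Sigma-I)(m-v),\qquad \Delta_b=\Delta_c+M_0-(m-v),\qquad M_0=\bar x+(\hat\Sigma-I)v.$$

These vectors are independent of $\theta$. With $\lambda=\eta/\sqrt d$, the risks are $\eta^{-2}\mathbb E|\Delta_b|^2$ and $\eta^{-2}\mathbb E|\Delta_c|^2$.

Condition on $x_q$. Let $\|\cdot\|_k$ be the conditional $L^k$ norm of the Euclidean or operator norm, and let $\lesssim$ hide a factor $Ce^{C|v|^2}$. We use two standard facts.

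- Independent, identically distributed, centered Euclidean vectors satisfy $\|D^{-1}\sum_jX_j\|_8\le CD^{-1/2}\|X_1\|_8$ in every dimension. This follows from symmetrization and the Khintchine–Kahane inequality [21].
- For $D\ge d$, we have $\|\hat\Sigma-I\|_4\le C\delta$. This follows by integrating the tail bound in [22, Theorem 4.6.1].

Put

$$\omega_j=e^{v^\top x_j-|v|^2/2},\qquad \bar\omega=\frac1D\sum_j\omega_j,\qquad M=\frac1D\sum_j(x_j-v)\omega_j.$$

Then $m-v=M/\bar\omega$, $\mathbb E\omega_j=1$ and $\mathbb E[x_j\omega_j]=v$. Gaussian moment bounds and the inequalities $|e^a-1|\le|a|e^{|a|}$ and $|e^a-1-a|\le a^2e^{|a|}$ give

$$\|x_1\|_{16}\lesssim\sqrt d,\quad \|\omega_1^{\pm1}\|_{16}\lesssim1,\quad \|\omega_1-1\|_{16}\lesssim|v|,\quad \|\omega_1-1-v^\top x_1\|_{16}\lesssim|v|^2.$$

By convexity, $\|1/\bar\omega\|_8\lesssim1$. The quantities $M$, $\bar\omega-1$ and

$$M-M_0=\frac1D\sum_j\big[x_j(\omega_j-1-v^\top x_j)-v(\omega_j-1)\big]$$

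are averages of independent centered terms. The first fact and Hölder's inequality give

$$\|M\|_8\lesssim\delta,\qquad \|\bar\omega-1\|_8\lesssim D^{-1/2}\le\delta,\qquad \|M-M_0\|_8\lesssim\delta|v|^2.$$

Hence $\|m-v\|_4\lesssim\delta$. Since $m-v-M=(m-v)(1-\bar\omega)$, we also have $\|m-v-M\|_2\lesssim\delta^2$. Together with the second fact, these bounds yield

$$\|\Delta_c\|_2\lesssim\delta^2,\qquad \|\Delta_b\|_2\lesssim\delta^2+\delta|v|^2.$$

Finally, average over $x_q$. Since $|v|^2=\eta^2|x_q|^2/d$, there is an absolute constant $\eta_0>0$ such that, for $\eta\le\eta_0$,

$$\mathbb Ee^{C|v|^2}\le C,\qquad \mathbb E\big[|v|^4e^{C|v|^2}\big]\le C\eta^4.$$

The risk of $\hat y^{(c)}$ is thus at most $C\delta^4/\eta^2$, and taking $\eta=\eta_0$ proves (c). The risk of $\hat y^{(b)}$ is at most $C(\delta^4/\eta^2+\delta^2\eta^2)$, and taking $\eta^2=\eta_0^2\delta$ proves (b). ∎
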